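# Upper and Lower Bounds for Decomposition Schemes for Quasi-Convex-Concave Saddle Points

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A decomposition scheme for the saddle point problem of $\varphi:X\times Y\to\mathbb R$ keeps a finite stock of points from $X$ and from $Y$. A master program picks a convex combination of the points on one side, and a subprogram returns a best reply on the other side, which joins the stock. Such schemes go back to Dantzig [6] and are known in game theory as double oracle methods [16].

Oettli [18] proved convergence for quasi-convex-concave functions, the class of Sion's minimax theorem [20]. His proof, like that of [1], rests on compactness. For Lipschitz functions it bounds the number of iterations by a packing number, that is, by a power of $1/\varepsilon$ whose exponent is the dimension. For the classical cutting method an exponent proportional to the dimension does occur [9, Ch. XV]. We ask how much can be gained by the best possible choice of the master program.

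Let $\varphi$ be Lipschitz and quasi-convex-concave, with $Y\subset\mathbb R^d$ and $X$ of any dimension, normalized as in Section 2. Let $S(d,\varepsilon)$ be the number of exact, unregularized subprograms which the best scheme needs in the worst case to reach the duality gap $\varepsilon$. Our main result (Theorem 5) is that

$$(1/\varepsilon)^{c\,d^{1/3}}\ \le\ S(d,\varepsilon)\ \le\ (1/\varepsilon)^{C\sqrt d}\qquad\text{for } d\ge2,\ \ \varepsilon\le 1/(400d),$$

with absolute constants $c,C>0$. Thus the exponent given by compactness can be reduced to the order of its square root, but no master program makes it independent of the dimension. In contrast, for a convex-concave function of $n$ variables which is known to the master program, $O(n\ln(n/\varepsilon))$ subprograms suffice (Theorem 6).

We do not close the gap between $d^{1/3}$ and $d^{1/2}$. We count subprograms only, not the work of the master program, and our constant $C$ is very large.

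Both bounds come from a geometric question: how long can a sequence in the unit ball of $\mathbb R^d$ be, if each initial segment is separated from the remaining points by a slab of width $\varepsilon$? Hanneke, Livni and Moran [8] and Assos et al. [4] showed that such threshold patterns control alternating oracle methods for games in mixed strategies. Section 3 adapts their argument to Sion's setting.

To our knowledge the previous bounds for this length were of packing type, or were the dimension-free bound $\exp(O(1/\varepsilon))$ which follows from [12]. The bound $(1/\varepsilon)^{O(\sqrt d)}$ of Section 4 is the central new step. It combines the Fourier estimate behind [12] and Rothvoss' random hyperplanes [19], introduced to reprove Lovett's theorem [15], with a variational argument.

Zhang and Sandholm [21] gave exponential lower bounds for the double oracle method. Li and Huang [13] observed that their "bigger number" game defeats every master program. That game takes about as many steps as its strategy simplex has dimensions. In Section 5 we realize a game of this type in fixed dimension.

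A function $\varphi$ is quasi-convex-concave iff all sets $\{x\mid\varphi(x,y)\le\alpha\}$ and $\{y\mid\varphi(x,y)\ge\alpha\}$ are convex. We write $\operatorname{conv}$ for the convex hull and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants, not always the same.

## 2. Preliminaries

Until Section 6 we assume:

**(H1)** $X$ is a nonempty compact convex set of diameter at most $2$ in a normed space. $Y$ is a nonempty compact convex subset of the unit ball of $\mathbb R^d$.

**(H2)** $\varphi:X\times Y\to\mathbb R$ is quasi-convex-concave and has Lipschitz constant $1$ in each variable.

Set
$$M(x):=\max_{y\in Y}\varphi(x,y),\qquad m(y):=\min_{x\in X}\varphi(x,y).$$
The *gap* of $(\xi,\eta)$ is $M(\xi)-m(\eta)\ge0$. It vanishes exactly at the saddle points.

A *decomposition scheme* starts from given sets $X^0=\{x^0\}$ and $Y^0=\{y^0\}$. In step $k+1$ the master program does one of two things:

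- It selects $\xi\in\operatorname{conv}X^k$. The subprogram returns a maximizer of $\varphi(\xi,\cdot)$ over $Y$, which is added to $Y^k$.
- It selects $\eta\in\operatorname{conv}Y^k$. The subprogram returns a minimizer of $\varphi(\cdot,\eta)$ over $X$, which is added to $X^k$.

This is the scheme of [18] without regularization and with the iteration points confined to the convex hulls, but with an arbitrary rule of selection. We let $S(d,\varepsilon)$ be the least $k$ for which some rule always produces, within $k$ steps, a pair in $\operatorname{conv}X^k\times\operatorname{conv}Y^k$ with gap at most $\varepsilon$. Here "always" refers to all problems satisfying (H1) and (H2), all starting points, and all choices among the solutions of the subprograms.

We use two classical results.

- Sion [20]: a continuous quasi-convex-concave function has a saddle point on any product of nonempty compact convex sets.
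- Grünbaum [7]: a closed convex subset of a convex body $K$ which misses the centroid of $K$ has volume at most $(1-1/e)\operatorname{vol}K$.

A sequence $v_1,\dots,v_T$ in the unit ball of $\mathbb R^d$ is called *$\varepsilon$-separated* iff
$$\operatorname{dist}\big(\operatorname{conv}\{v_1,\dots,v_t\},\ \operatorname{conv}\{v_{t+1},\dots,v_T\}\big)\ge\varepsilon\qquad(1\le t<T).$$
Let $N(d,\varepsilon)$ be the greatest possible length $T$. Equally spaced points on a diameter show that $N(d,\varepsilon)\ge2/\varepsilon$.

Bisecting a shortest segment between the two hulls, we obtain affine functions $f_t(v)=\langle u_t,v\rangle+\kappa_t$, with $|u_t|=1$ and $|\kappa_t|\le1$, such that
$$f_t(v_s)\le-\varepsilon/2\quad(s\le t),\qquad f_t(v_s)\ge\varepsilon/2\quad(s>t).\tag{1}$$

## 3. Decomposition and separated sequences

We show that $S$ and $N$ bound each other. Fix $0<\varepsilon\le1$ and put $\delta:=\varepsilon/8$.

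**The decomposition method**

The method keeps polytopes $P\subset X$ and $Q\subset Y$ spanned by points of the stock. It also keeps points $\xi^*\in P$, $\eta^*\in Q$ and bounds $a\ge M(\xi^*)$, $b\le m(\eta^*)$. At the start
$$P=\{x^0\},\quad Q=\{y^0\},\quad \xi^*=x^0,\quad\eta^*=y^0,\quad a=\varphi(x^0,y^0)+2,\quad b=\varphi(x^0,y^0)-2.$$
Write $M_Q(x):=\max_{y\in Q}\varphi(x,y)$ and $m_P(y):=\min_{x\in P}\varphi(x,y)$. A *round* consists of the following two phases. The method stops as soon as $a-b\le\varepsilon$.

*Primal phase.* As long as $\min_PM_Q<a-2\delta$, do the following.

- Master program: let $\xi$ be the centroid of $K:=\{x\in P\mid M_Q(x)\le a-\delta\}$.
- Subprogram: let $y$ maximize $\varphi(\xi,\cdot)$ over $Y$.
- If $\varphi(\xi,y)>a-\delta$, replace $Q$ by $\operatorname{conv}(Q\cup\{y\})$; we call this a *cut*. Otherwise set $\xi^*:=\xi$ and decrease $a$ by $\delta$.

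*Dual phase.* As long as $\max_Qm_P>b+2\delta$, do the following.

- Master program: let $\eta$ be the centroid of $\{y\in Q\mid m_P(y)\ge b+\delta\}$.
- Subprogram: let $x$ minimize $\varphi(\cdot,\eta)$ over $X$.
- If $\varphi(x,\eta)<b+\delta$, replace $P$ by $\operatorname{conv}(P\cup\{x\})$; this is again a cut. Otherwise set $\eta^*:=\eta$ and increase $b$ by $\delta$.

The master programs use $\varphi$ only on $P\times Q$.

**Theorem 1.** Under (H1) and (H2) the method stops, with a pair $(\xi^*,\eta^*)$ of gap at most $\varepsilon$, after at most
$$32/\varepsilon+2d\,\ell^2\big(N(d,\varepsilon/2)+1\big)^2$$
subprograms, where $\ell:=1+3\ln(16/\varepsilon)$.

*Proof.* Suppose that $R$ rounds have been completed without stopping. Let $a,b$ be the current bounds, so that $a-b>8\delta$. Let $P_k$ be the polytope $P$ during the $k$-th primal phase, and $Q_k$ the polytope $Q$ during the $k$-th dual phase. Both sequences of polytopes increase.

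The upper bound never increases and the lower bound never decreases. Hence Sion's theorem, applied at the ends of the two phases of round $k$, gives $\bar y_k\in Q_k$ and $\bar x_k\in P_{k+1}$ with
$$\varphi(x,\bar y_k)\ge a-2\delta\quad\forall x\in P_k,\qquad\varphi(\bar x_k,y)\le b+2\delta\quad\forall y\in Q_k.$$
Thus $\varphi(\bar x_k,\cdot)\le b+2\delta$ on $\operatorname{conv}\{\bar y_1,\dots,\bar y_k\}$. For $j>k$ we have $\bar x_k\in P_j$, so $\varphi(\bar x_k,\bar y_j)\ge a-2\delta$. By quasiconcavity this inequality holds on all of $\operatorname{conv}\{\bar y_{k+1},\dots,\bar y_R\}$. By (H2) the two hulls have distance at least $4\delta$. Therefore $R\le N(d,\varepsilon/2)$, and at most $\bar R:=N(d,\varepsilon/2)+1$ rounds are begun.

Now consider a primal phase. Let $p:=\dim P$, and measure volumes in the affine hull of $P$. While the phase continues there is $\bar x\in P$ with $M_Q(\bar x)<a-2\delta$. Then $K$ contains $\bar x+\frac\delta2(P-\bar x)$, so
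$$\operatorname{vol}K\ge(\delta/2)^p\operatorname{vol}P.$$
The convex set $K$ never grows during the phase, and a cut removes its centroid. By Grünbaum's theorem the phase has at most $1+3p\ln(2/\delta)\le\max(p,1)\,\ell$ cuts. For $p=0$ this holds because a cut makes $K$ empty.

In the same way a dual phase has at most $d\ell$ cuts. Only these cuts enlarge $P$, so $\dim P\le\bar Rd\ell$ throughout. Each round therefore has at most $2\bar Rd\ell^2$ cuts. Every step which is not a cut decreases $a-b$ by $\delta$, and there are at most $4/\delta$ such steps. q.e.d.

Conversely, every separated sequence yields a problem which is hard for all schemes at once.

**Theorem 2.** Let $v_1,\dots,v_T$, $T\ge2$, be $\varepsilon$-separated in $\mathbb R^d$. Then there is a problem satisfying (H1) and (H2), with $X\subset\mathbb R^{d+2}$ and $Y\subset\mathbb R^{d+1}$, and a starting pair with the following property. For every decomposition scheme, every choice among the solutions of the subprograms, and every $k\le T-2$, all pairs in $\operatorname{conv}X^k\times\operatorname{conv}Y^k$ have gap at least $\varepsilon/16$.

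*Proof.* Put $\theta:=\varepsilon/32\le1/16$ and $\tau_t:=\theta^{T-t}$. With the functions from (1) let
$$x_t:=\tfrac12(u_t,\kappa_t,\tau_t)\quad(t<T),\qquad y_t:=\tfrac12(v_t,\tau_t)\quad(t\le T).$$
Let $X$ and $Y$ be the convex hulls of these points, and start from $(x_1,y_1)$. For $x=\frac12(u,\kappa,\alpha)$ and $y=\frac12(v,\beta)$ define
$$B(x,y):=\tfrac14\big(\langle u,v\rangle+\kappa\big),\qquad
\varphi(x,y):=\max\Big\{\min\big\{B(x,y),\ \theta(2-\beta)\big\},\ -\theta(2-\alpha)\Big\}.$$
In $x$, the inner minimum is a monotone function of an affine function, so $\varphi$ is a maximum of two quasiconvex functions. In $y$, the inner minimum is concave, and $\varphi$ is a nondecreasing function of it. The Lipschitz constants are at most $1$, so (H1) and (H2) hold.

We have $0<\alpha,\beta\le1$ and $|B|\le1/2$. By (1), $B(x_t,y_s)\ge4\theta$ for $s>t$ and $B(x_t,y_s)\le-4\theta$ for $s\le t$.

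Let $t<T$, and let $\xi\in X$ have $\alpha\le\tau_t$. In any representation of $\xi$ as a convex combination, the points $x_s$ with $s>t$ have total weight at most $\theta$. Hence
$$B(\xi,y_{t+1})\ge4\theta(1-\theta)-\theta/2\ge2\theta,\qquad\varphi(\xi,y_{t+1})=\theta(2-\tau_{t+1})\ge\theta.$$
Thus $M(\xi)\ge\theta$. Since $\varphi\le\theta(2-\beta)$ everywhere, every maximizer of $\varphi(\xi,\cdot)$ has $\beta\le\tau_{t+1}$.

Likewise, if $\eta\in Y$ has $\beta\le\tau_t$, then $B(x_t,\eta)\le-2\theta$ and $\varphi(x_t,\eta)=-\theta(2-\tau_t)$. Thus $m(\eta)\le-\theta$, and every minimizer of $\varphi(\cdot,\eta)$ has $\alpha\le\tau_t$.

By induction, after $k\le T-2$ steps we have $\alpha,\beta\le\tau_{k+1}$ on both hulls. The gap there is at least $2\theta$. q.e.d.

**Remark.** Theorem 2 makes no assumption about the information available to the master program. It holds for randomized rules, and even for rules which know $X$, $Y$ and $\varphi$ completely.

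## 4. The length of separated sequences

We call a real square matrix $A$ a *ladder* iff it is skew-symmetric and $A_{st}\ge0$ for $s<t$. We use the factorization norm
$$\gamma(A):=\min\big\{\max_s|p_s|\cdot\max_t|q_t|\ \big|\ A_{st}=\langle p_s,q_t\rangle\ \ \forall s,t\big\}.$$
Clearly $|A_{st}|\le\gamma(A)$.

In an optimal factorization of least dimension both families of vectors span the space, since otherwise we could project. This dimension is therefore the rank. So if $\operatorname{rank}A\le r$ and $\gamma(A)=1$, then after appending two coordinates we have
$$A_{st}=\langle p_s,q_t\rangle\quad\text{with unit vectors }p_s,q_t\in\mathbb R^n,\qquad n:=r+2.\tag{2}$$

We shall show that $\gamma$ can be halved by passing to a large principal submatrix. The first lemma finds large families of rows and of columns between which the entries are small.

**Lemma 1.** Let $A$ be a ladder of order $T$ satisfying (2). Let $\mu$ be a probability vector on $\{1,\dots,T\}$, and let $K\ge1$ be an integer. Then there are probability vectors $\nu,\nu'\le e^{23K}\mu$ with
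$$\sum_{s,t}\nu_s\nu'_tA_{st}^2\le6/K^2.$$

*Proof.* a) We first make the mean entry small. Let $\iota:\mathbb R\to\{1,\dots,T\}$ have period $1$, be nondecreasing on $[0,1)$, and take there the value $t$ on a set of measure $\mu_t$. Define
$$\psi(w):=\int_0^1\langle p_{\iota(z)},q_{\iota(z+w)}\rangle\,dz.$$
This function is odd, because $A$ is skew-symmetric. By the Cauchy–Schwarz inequality and Parseval's identity, its Fourier coefficients have absolute sum at most $1$. Thus
$$\psi(w)=\sum_{k\ge1}\beta_k\sin2\pi kw,\qquad\sum_k|\beta_k|\le1.$$

For $0<h\le1/4$ and $z\in\mathbb R$, let $\lambda,\lambda'$ be the images under $\iota$ of the uniform distributions on $[z-h,z]$ and $[z,z+h]$. Then $\lambda,\lambda'\le\mu/h$. Put $E(z,h):=\sum_{s,t}\lambda_s\lambda'_tA_{st}$. The integral of $E(\cdot,h)$ over $[0,1]$ is the mean of $\psi$ at the sum of two independent uniform variables on $[0,h]$. Hence
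$$\int_0^1E(z,h)\,dz=\sum_{k\ge1}\beta_k\,\sin(2\pi kh)\Big(\frac{\sin\pi kh}{\pi kh}\Big)^2.$$
With $\vartheta:=\pi kh$, the factor multiplying $\beta_k$ has modulus at most $\min(2\vartheta,\vartheta^{-2})$. Summed over $h=2^{-j}$, these bounds give at most $4+4/3$. Therefore
$$\sum_{j=2}^{28K+1}\int_0^1E(z,2^{-j})\,dz<6.\tag{3}$$

Suppose that $E(z,h)\ge1/(2K)$ for all these $h$ and all $z\in[h,1-h]$. Since $E\ge-1$, each integral would be at least $1/(4K)-2h$. The sum would be at least $7-1$, contrary to (3).

So for some such $h$ and $z$ we have $E(z,h)<1/(2K)$. Both intervals lie in $[0,1]$, hence $s\le t$ whenever $\lambda_s\lambda'_t>0$. We have found $\lambda,\lambda'\le2^{28K+1}\mu$ such that $A\ge0$ on the product of their supports, and $A$ has mean less than $1/(2K)$ under $\lambda\times\lambda'$.

b) We remove the large entries by random hyperplanes, as in [19]. Let $g_1,\dots,g_K$ be independent standard Gaussian vectors, and put
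$$I:=\{s\mid\langle g_i,p_s\rangle\ge0\ \ \forall i\},\qquad I':=\{t\mid\langle g_i,q_t\rangle\le0\ \ \forall i\}.$$
A pair $(s,t)$ belongs to $I\times I'$ with probability $4^{-K}\chi(A_{st})$, where $\chi(a):=(\frac2\pi\arccos a)^K$. Since $\arccos$ is concave on $[0,1]$, we have there
$$\chi(a)\ge(1-a)^K\ge1-Ka,\qquad a^2\chi(a)\le a^2e^{-2Ka/\pi}\le\frac{\pi^2}{e^2K^2}\le\frac{3}{2K^2}.$$
Consequently the expectation of
$$\lambda(I)\lambda'(I')-\frac{K^2}6\sum_{s\in I,\ t\in I'}\lambda_s\lambda'_tA_{st}^2$$
is at least $4^{-K}(\frac12-\frac14)=4^{-K-1}$. Fix an outcome which attains at least this value, and let $\nu,\nu'$ be $\lambda,\lambda'$ conditioned on $I,I'$. The mean of $A^2$ under $\nu\times\nu'$ is at most $6/K^2$. Moreover $\nu,\nu'\le2^{30K+3}\mu\le e^{23K}\mu$. q.e.d.

The rows and columns found in Lemma 1 need not have the same indices, so they do not give a smaller ladder. We overcome this by choosing $\mu$ so that its second moments are stable under conditioning.

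**Lemma 2.** Let $A$ be a ladder of order $T$ and rank at most $r$, where $r\ge1$. Then $A$ has a principal submatrix $A'$ of order at least $Te^{-C\sqrt r}$ with $\gamma(A')\le\gamma(A)/2$.

*Proof.* We may assume $\gamma(A)=1$ and (2). For a probability vector $\mu$ put
$$R_\mu:=\sum_t\mu_tp_tp_t^{\mathsf T},\qquad R'_\mu:=\sum_t\mu_tq_tq_t^{\mathsf T},\qquad\operatorname{Ent}\mu:=-\sum_t\mu_t\ln\mu_t.$$
The two matrices are positive semidefinite with trace $1$. Hence their powers $3/4$ have trace at most $n^{1/4}$. Let $\Lambda:=20160^3$, and let $\mu$ maximize the continuous function
$$G(\mu):=\operatorname{Ent}\mu-\Lambda n^{1/4}\big(\operatorname{tr}R_\mu^{3/4}+\operatorname{tr}(R'_\mu)^{3/4}\big)$$
over all probability vectors. Comparison with the uniform distribution gives
$$\operatorname{Ent}\mu\ge\ln T-2\Lambda\sqrt n.\tag{4}$$

a) *Stability.* Let $\nu\le e^{23K}\mu$ be a probability vector. Regard $R_\mu$ and $R_\nu$ as operators on the range of $R_\mu$, where $R_\mu$ is invertible. Put
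$$\Delta:=\operatorname{tr}R_\mu^{3/4}+\tfrac34\operatorname{tr}\big(R_\mu^{-1/4}(R_\nu-R_\mu)\big)-\operatorname{tr}R_\nu^{3/4},$$
and define $\Delta'$ in the same way from $R'_\mu,R'_\nu$.

The vector $\mu+h(\nu-\mu)$ is a probability vector for small $h$ of either sign. So the derivative of $G$ at $\mu$ in this direction vanishes. Subtracting this derivative from $G(\nu)-G(\mu)$, we obtain
$$0\ge G(\nu)-G(\mu)=-\sum_t\nu_t\ln\frac{\nu_t}{\mu_t}+\Lambda n^{1/4}(\Delta+\Delta')\ge-23K+\Lambda n^{1/4}(\Delta+\Delta').\tag{5}$$

For $x\ge0$ and $y>0$ we have
$$y^{3/4}+\tfrac34y^{-1/4}(x-y)-x^{3/4}\ge\tfrac14y^{-1/4}(\sqrt x-\sqrt y)^2.$$
Indeed, with $x=yw^4$ this reads $(w-1)^2(3w^2+2w+1)\ge(w-1)^2(w+1)^2$.

Take orthonormal eigenbases $(e_i)$ of $R_\nu$ and $(e'_j)$ of $R_\mu$, with eigenvalues $x_i$ and $y_j$. Multiply the inequality for $(x_i,y_j)$ by $\langle e_i,e'_j\rangle^2$ and sum. With $\|\cdot\|$ the Frobenius norm, this gives
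$$\Delta\ge\tfrac14\big\|R_\mu^{-1/8}(R_\nu^{1/2}-R_\mu^{1/2})\big\|^2.$$
The corresponding inequality holds for $\Delta'$. By (5),
$$R_\nu^{1/2}-R_\mu^{1/2}=R_\mu^{1/8}W\quad\text{with}\quad\|W\|^2\le\frac{92K}{\Lambda n^{1/4}},\tag{6}$$
and the same is true with $R'$ in place of $R$.

b) *Singular values.* Write $\sigma_1\ge\sigma_2\ge\dots$ for the singular values of a matrix, continued by zeros. We use $\sigma_k(F)\le\|F\|/\sqrt k$ and the inequalities [10, Theorem 3.3.16]
$$\sigma_{i+j-1}(F+F')\le\sigma_i(F)+\sigma_j(F'),\qquad\sigma_{i+j-1}(FF')\le\sigma_i(F)\,\sigma_j(F').$$

Fix $k\le n$ and an integer $K\ge1$, and take $\nu,\nu'$ from Lemma 1. Put
$$U:=R_\mu^{1/2},\quad V:=(R'_\mu)^{1/2},\quad U_1:=R_\nu^{1/2},\quad V_1:=(R'_{\nu'})^{1/2}.$$
All four matrices have Frobenius norm $1$, and
$$\|U_1V_1\|^2=\sum_{s,t}\nu_s\nu'_tA_{st}^2\le6/K^2.$$
Now
$$UV=U_1V_1-(U_1-U)V-U_1(V_1-V).$$
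By (6), each of the last two terms is a product of three matrices. Their $k$-th singular values are at most
$$k^{-1/8},\qquad k^{-1/2}\Big(\frac{92K}{\Lambda n^{1/4}}\Big)^{1/2},\qquad k^{-1/2}.$$
The product of these three numbers bounds the $(3k-2)$-th singular value of each term. Therefore
$$\sigma_{7k-6}(UV)\le\frac{\sqrt6}{K\sqrt k}+2k^{-9/8}\Big(\frac{92K}{\Lambda n^{1/4}}\Big)^{1/2}.$$

The left side does not depend on $K$. Choose $K:=\lceil\Lambda^{1/3}k^{1/2}(n/k)^{1/12}\rceil$; rounding up at most doubles this number. Since $\sqrt6+2\sqrt{184}<30$, we get
$$\sigma_{7k-6}(UV)\le30\,\Lambda^{-1/3}k^{-1}(k/n)^{1/12}.$$
Since $\sum_{k\le n}k^{-11/12}\le12n^{1/12}$, it follows that
$$\sum_i\sigma_i(UV)\le7\cdot30\cdot12\,\Lambda^{-1/3}=\tfrac18.\tag{7}$$

c) *A new factorization.* By polar decomposition, the matrix $(\sqrt{\mu_s}\,A_{st}\sqrt{\mu_t})$ has the same nonzero singular values as $UV$. Write its singular value decomposition as $\sum_i\sigma_i\,g_i(s)g'_i(t)$. For $\mu_t>0$ put
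$$\tilde p_t:=\big(\sqrt{\sigma_i/\mu_t}\;g_i(t)\big)_i,\qquad\tilde q_t:=\big(\sqrt{\sigma_i/\mu_t}\;g'_i(t)\big)_i.$$
Then $A_{st}=\langle\tilde p_s,\tilde q_t\rangle$ on the support of $\mu$. By (7),
$$\sum_t\mu_t\big(|\tilde p_t|^2+|\tilde q_t|^2\big)\le\tfrac14.$$
Let $J$ be the set of $t$ in the support with $|\tilde p_t|^2+|\tilde q_t|^2\le1/2$. Then $\mu(J)\ge1/2$, and the principal submatrix on $J$ has $\gamma\le1/2$. Finally
$$\operatorname{Ent}\mu\le\ln2+\tfrac12\ln|J|+\tfrac12\ln T.$$
Together with (4) this gives $|J|\ge\frac14Te^{-4\Lambda\sqrt n}$. q.e.d.

**Theorem 3.** For all $d\ge1$ and $0<\varepsilon\le1$ we have $N(d,\varepsilon)\le(8/\varepsilon)^{C\sqrt d}$.

*Proof.* Let $v_1,\dots,v_T$ be $\varepsilon$-separated. For $s,t<T$ put
$$A_{st}:=f_s(v_t)-f_t(v_s)=\big\langle(u_s,\kappa_s,v_s,1),\,(v_t,1,-u_t,-\kappa_t)\big\rangle.$$
By (1) this is a ladder with $A_{st}\ge\varepsilon$ for $s<t$. Its rank is at most $2d+2$, and $\gamma(A)\le4$.

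Apply Lemma 2 successively $j:=\lfloor\log_2(8/\varepsilon)\rfloor$ times. The resulting principal submatrix has $\gamma<\varepsilon$, so it has order $1$. Hence $T-1\le\exp(Cj\sqrt{2d+2})$. q.e.d.

## 5. Long separated sequences

We start from a known construction: the order relation on $2^k$ elements has approximate rank $O(k^3)$, cf. [2]. On $\mathbb R^D\times\mathbb R^D$ let
$$\omega\big((p,q),(p',q')\big):=\langle p,q'\rangle-\langle p',q\rangle.$$
Then $\omega$ is skew-symmetric and $|\omega(z,z')|\le|z||z'|$.

**Lemma 3.** For every integer $k\ge1$ there are $D\le Ck^3$ and $z_1,\dots,z_{2^k}\in\mathbb R^{2D}$ with $|z_a|^2\le5k$ and
$$1\le\omega(z_a,z_b)\le3\qquad(a<b).$$

*Proof.* Identify the indices with the binary words of length $k$ in lexicographic order. Let $p_a$ be the indicator vector of the set of words $w$ for which $w0$ is a prefix of $a$. Let $q_a$ be defined likewise with $w1$. Then $|p_a|^2,|q_a|^2\le k$. Moreover $\langle p_a,q_b\rangle$ equals $1$ for $a<b$ and $0$ otherwise.

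By the Johnson–Lindenstrauss lemma [11], any $j$ points can be mapped linearly into dimension $O(\varrho^{-2}\ln j)$ so that all squared distances change by factors in $[1-\varrho,1+\varrho]$. Apply this to the vectors $p_a,q_a$ and the origin, with $\varrho:=1/(8k)$. Each product $\langle p_a,q_b\rangle$ changes by at most $2k\varrho=1/4$. If $\tilde p_a,\tilde q_a$ are the images, then $z_a:=\sqrt2\,(\tilde p_a,\tilde q_a)$ has the required properties. q.e.d.

We now repeat this pattern on all scales, using only one further coordinate. The correction term below is the one in the multiplication law of the Heisenberg group. Multi-scale constructions of curves in that group appear in [3].

**Theorem 4.** For all $d\ge1$ and $0<\varepsilon\le d^{-1/3}$ we have $N(d,\varepsilon)\ge(\varepsilon d^{1/3})^{-c\,d^{1/3}}$.

*Proof.* Take the vectors of Lemma 3, an integer $L\ge1$, and $\lambda:=1/32$. Order the words $t=(t_0,\dots,t_{L-1})\in\{1,\dots,2^k\}^L$ lexicographically. Put
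$$Z_t:=\sum_i\lambda^iz_{t_i},\qquad h_t:=\sum_{i<l}\lambda^{i+l}\omega(z_{t_i},z_{t_l}),\qquad A_{st}:=\omega(Z_s,Z_t)+h_s-h_t.$$

Let $s<t$, and let $j$ be the first position at which they differ. Write $Z_s=Z+Z'_s$ and $Z_t=Z+Z'_t$, where $Z$ is the sum over the common positions $i<j$. Let $h'_s,h'_t$ be the parts of $h_s,h_t$ with $j\le i<l$. Then
$$\omega(Z_s,Z_t)=\omega(Z,Z'_t-Z'_s)+\omega(Z'_s,Z'_t),\qquad h_s-h_t=\omega(Z,Z'_s-Z'_t)+h'_s-h'_t.$$
The common prefix cancels, and
$$A_{st}=\omega(Z'_s,Z'_t)+h'_s-h'_t.$$
The leading term is $\lambda^{2j}\omega(z_{s_j},z_{t_j})\ge\lambda^{2j}$. Since $|\omega(z_a,z_b)|\le3$ for all $a,b$, the other terms have total modulus at most
$$6\lambda^{2j}\big((1-\lambda)^{-2}-1\big)<\tfrac12\lambda^{2j}.$$
Hence $A$ is skew-symmetric with $A_{st}\ge\frac12\lambda^{2(L-1)}$ for $s<t$.

The points $(Z_s,h_s)\in\mathbb R^{2D+1}$ have norm at most $\sqrt{7k}$. The affine function $(Z,h)\mapsto\omega(Z,Z_t)+h-h_t$ has Lipschitz constant at most $\sqrt{7k}$. It is at least $\frac12\lambda^{2(L-1)}$ at the points with $s<t$, and nonpositive at the others. Dividing the points by $\sqrt{7k}$, we obtain
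$$N\Big(2D+1,\ \frac{2^{-10(L-1)}}{14k}\Big)\ge2^{kL}.\tag{8}$$

Choose $k:=\lfloor c_0d^{1/3}\rfloor$, where $c_0\le1/14$ is an absolute constant so small that $2D+1\le d$ whenever $k\ge1$.

If $k\ge1$, take $L:=1+\lfloor\frac1{10}\log_2\frac1{14k\varepsilon}\rfloor$. Then (8) gives
$$N(d,\varepsilon)\ge(14k\varepsilon)^{-k/10}\ge(\varepsilon d^{1/3})^{-c_0d^{1/3}/20}.$$
If $k=0$, the last exponent has modulus less than $1$, and the same bound follows from $N(d,\varepsilon)\ge2/\varepsilon$. q.e.d.

**Rate of convergence.** We can now collect the results.

**Theorem 5.** There are absolute constants $c,C>0$ such that the following holds for the problems satisfying (H1) and (H2).

a) For $d\ge1$ and $0<\varepsilon\le1/2$ we have $S(d,\varepsilon)\le(1/\varepsilon)^{C\sqrt d}$. The method of Section 3 achieves this bound, whatever the dimension of $X$.

b) For $d\ge2$ and $0<\varepsilon\le1/(400d)$ we have $S(d,\varepsilon)\ge(1/\varepsilon)^{c\,d^{1/3}}$. This holds already for $X\subset\mathbb R^{d+1}$.

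*Proof.* Part a) follows from Theorems 1 and 3. The term $32/\varepsilon$ and the factor $2d\ell^2$ are absorbed by enlarging $C$.

For b), let $T:=N(d-1,20\varepsilon)$. Since $20\varepsilon/16>\varepsilon$, Theorem 2 gives $S(d,\varepsilon)\ge T-1$. As $T\ge1/(10\varepsilon)\ge80$, this is at least $\sqrt T$. We have $20\varepsilon d^{1/3}\le\sqrt\varepsilon$, so Theorem 4 gives $T\ge(1/\varepsilon)^{c(d-1)^{1/3}/2}$. q.e.d.

**Remark.** By Theorems 1 and 2, the true order of the exponent is a question about $N(d,\varepsilon)$ alone. If the dimension in Lemma 3 could be lowered to $O(k^2)$, the proof of Theorem 4 would show that the order $\sqrt d$ in Theorem 5 a) is best possible. We do not know whether this can be done.

## 6. The convex-concave case

The lower bound of Theorem 5 is due to quasiconvexity. For convex-concave functions there is a decomposition scheme which converges linearly. For bilinear functions, linear convergence is known from Cox, Juditsky and Nemirovski [5], whose subprograms may be posed at arbitrary points. Here they must be posed in the convex hulls.

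We replace (H1) and (H2) by the following hypothesis.

**(H3)** $X\subset\mathbb R^{n_1}$ and $Y\subset\mathbb R^{n_2}$ are compact and convex, with $n_1,n_2\ge1$. Their product $Z$ lies in the unit ball $\Omega$ of $\mathbb R^n$, $n:=n_1+n_2$, and the starting pair is $0$. On the product of the unit balls of $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$, the function $\varphi$ is convex-concave, has Lipschitz constant $1$ in each variable, and is known to the master program.

The sets $X$ and $Y$ remain accessible only through the subprograms. For $\zeta=(\xi,\eta)$ and $z=(x,y)$ in $\Omega$ put
$$\Psi(\zeta,z):=\varphi(\xi,y)-\varphi(x,\eta),\qquad\Gamma(\zeta):=\max_{z\in Z}\Psi(\zeta,z).$$
Then $\Psi$ is antisymmetric and convex-concave, with Lipschitz constant at most $2$ in $\zeta$. On $Z$ the function $\Gamma$ is the gap. The two subprograms at $\zeta$ together return a maximizer of $\Psi(\zeta,\cdot)$ over $Z$.

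We need the following facts from [14, Section 5]. A log-concave real random variable $W$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(W\le0)\ge1/e$ and $\Pr(|W|>u)\le e^{1-u}$. In particular $\mathbb E|W|^j\le e\,j!$, and
$$\Pr(W<-\tfrac14)\ge\frac1e-\frac14>\frac1{10},\qquad\mathbb E\,e^{-W/8}\le1+\frac1{128}+e\sum_{j\ge3}8^{-j}\le e^{1/64}.\tag{9}$$

**Theorem 6.** Under (H3), for $0<\varepsilon\le1/2$, there is a decomposition scheme which reaches gap $\varepsilon$ after at most $Cn\ln(n/\varepsilon)$ subprograms.

*Proof.* We perform $k$ iterations, with $k$ chosen below, and put $\tau:=\varepsilon/(12k)$. Write $\hat z:=(1,z)$.

The scheme keeps a convex cone $G\subset\mathbb R^{n+1}$, generated by the vectors $\hat z$ with $z\in\tau\Omega$ and by $\hat z$ for some of the replies $z$. It also keeps an interior point $w=t\hat\zeta$ of $G$. Initially there are no replies and $w=(1,0)$.

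Whenever $\hat\zeta\in G$, the point $\zeta$ lies in $\Omega$. It is also within distance $\tau$ of the convex hull of $0$ and the replies. Let $\zeta^\circ$ denote the nearest point of that hull.

We measure progress by the integral which defines the universal barrier of the cone (cf. [17]):
$$F(G,w):=\int_{G^*}e^{-\langle w,s\rangle}ds,\qquad G^*:=\{s\mid\langle s,g\rangle\ge0\ \ \forall g\in G\}.$$
It is finite exactly when $w$ is interior to $G$. Let $s$ be a random point of $G^*$ with density proportional to the integrand. Then $\langle s,\hat z\rangle$ is log-concave. Denote its mean by $E(z)$ and its standard deviation by $D(z)$. The set
$$U:=\{z\in\Omega\mid E(z)\ge D(z)/4\}$$
is compact and convex. By (9), every $z\in\Omega\setminus U$ satisfies $\Pr(\langle s,\hat z\rangle<0)>1/10$. In particular $0\in U$.

*Master program.* By Sion's theorem and antisymmetry there is $\bar z\in U$ with $\Psi(\bar z,z)\le0$ for all $z\in U$. Put
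$$h:=\frac1{8D(\bar z)},\qquad w'=t'\hat\zeta':=w+h\,(1,\bar z).$$
By (9),
$$F(G,w')\le e^{-1/32+1/64}F(G,w)=e^{-1/64}F(G,w).$$
In particular $w'$ is interior to $G$.

*Subprograms.* Let $z$ be the reply to $(\zeta')^\circ$.

If $z\notin U$, adjoin $\hat z$ to $G$ and keep $w$. This multiplies $F$ by at most $9/10$.

If $z\in U$, replace $w$ by $w'$ and keep $G$. Then $t$ increases, and by convexity
$$t'\Gamma(\zeta')\le t'\Psi(\zeta',z)+4\tau t'\le t\Psi(\zeta,z)+h\Psi(\bar z,z)+4\tau t'\le t\Gamma(\zeta)+4\tau t'.$$

Initially $t\Gamma(\zeta)\le2$. After $k$ iterations we therefore have
$$\Gamma(\zeta^\circ)\le2/t+4\tau k+2\tau\le2/t+\varepsilon/2.\tag{10}$$

It remains to bound $t$ from below. Put $F_0:=n!\operatorname{vol}\Omega$. Initially $F=F_0\tau^{-n}$, and each iteration multiplies $F$ by at most $e^{-1/64}$. On the other hand, $G^*$ always contains the cone $\{(s_0,s')\mid|s'|\le s_0\}$, on which $\langle w,s\rangle\le2ts_0$. Hence $F\ge F_0(2t)^{-n-1}$, and so
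$$2t\ge\tau\exp\frac{k}{64(n+1)}.$$
For $k=\lceil Cn\ln(n/\varepsilon)\rceil$ with $C$ large enough this gives $t\ge4/\varepsilon$. Then (10) yields $\Gamma(\zeta^\circ)\le\varepsilon$. q.e.d.

## References

[1] L. Adam, R. Horčík, T. Kasl, T. Kroupa: Double Oracle Algorithm for Computing Equilibria in Continuous Games. Proceedings of the AAAI Conference on Artificial Intelligence 35 (2021), 5070-5077.

[2] N. Alon, T. Lee, A. Shraibman, S. Vempala: The Approximate Rank of a Matrix and Its Algorithmic Applications. Proceedings of the 45th ACM Symposium on Theory of Computing (2013), 675-684.

[3] G. Antonelli, R. Young: Vertical Curves and Vertical Fibers in the Heisenberg Group. Preprint, 2024.

[4] A. Assos, I. Attias, Y. Dagan, C. Daskalakis, M. Fishelson: Online Learning and Solving Infinite Games with an ERM Oracle. Proceedings of the 36th Conference on Learning Theory (2023).

[5] B. Cox, A. Juditsky, A. Nemirovski: Decomposition Techniques for Bilinear Saddle Point Problems and Variational Inequalities with Affine Monotone Operators on Domains Given by Linear Minimization Oracles. arXiv:1506.02444 (2015).

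[6] G. B. Dantzig: Linear Programming and Extensions. Princeton, Princeton University Press, 1963.

[7] B. Grünbaum: Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes. Pacific Journal of Mathematics 10 (1960), 1257-1261.

[8] S. Hanneke, R. Livni, S. Moran: Online Learning with Simple Predictors and a Combinatorial Characterization of Minimax in 0/1 Games. Proceedings of the 34th Conference on Learning Theory (2021).

[9] J.-B. Hiriart-Urruty, C. Lemaréchal: Convex Analysis and Minimization Algorithms II. Berlin, Springer, 1993.

[10] R. A. Horn, C. R. Johnson: Topics in Matrix Analysis. Cambridge, Cambridge University Press, 1991.

[11] W. B. Johnson, J. Lindenstrauss: Extensions of Lipschitz Mappings into a Hilbert Space. Contemporary Mathematics 26 (1984), 189-206.

[12] S. Kwapień, A. Pełczyński: The Main Triangle Projection in Matrix Spaces and Its Applications. Studia Mathematica 34 (1970), 43-68.

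[13] B. Li, L. Huang: Interior Meta-Solvers Break an Exponential Double Oracle Barrier. arXiv:2612.39194 (2026).

[14] L. Lovász, S. Vempala: The Geometry of Logconcave Functions and Sampling Algorithms. Random Structures and Algorithms 30 (2007), 307-358.

[15] S. Lovett: Communication Is Bounded by Root of Rank. Journal of the ACM 63 (2016), Article 1.

[16] H. B. McMahan, G. J. Gordon, A. Blum: Planning in the Presence of Cost Functions Controlled by an Adversary. Proceedings of the 20th International Conference on Machine Learning (2003), 536-543.

[17] Yu. Nesterov, A. Nemirovskii: Interior-Point Polynomial Algorithms in Convex Programming. Philadelphia, SIAM, 1994.

[18] W. Oettli: Decomposition Schemes for Finding Saddle Points of Quasi-Convex-Concave Functions. Report Nr. 77 (1987).

[19] T. Rothvoss: A Direct Proof for Lovett's Bound on the Communication Complexity of Low Rank Matrices. arXiv:1409.6366 (2014).

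[20] M. Sion: On General Minimax Theorems. Pacific Journal of Mathematics 8 (1958), 171-176.

[21] B. H. Zhang, T. Sandholm: Exponential Lower Bounds on the Double Oracle Algorithm in Zero-Sum Games. arXiv:2405.06797 (2024).
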